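# Safe without Sanctions? The Long-Run Dynamics of Trust among Rarely Exploring Q-Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

When the penalty for unsafe AI is smaller than the cost of safety, developers are restrained only by users who pay to monitor them, and monitoring stops paying once developers comply. Nash equilibrium and no-regret learning therefore leave a fixed positive share of development unsafe. We prove that Q-learning can bring this share arbitrarily close to zero.

We study the user–creator game of Bashir et al. (2026) when unsafe AI harms users and monitoring deters it. The learning rate $\alpha$ tends to zero and the exploration rate is $e^{-(\gamma+o(1))/\alpha}$. In infinite populations we find an explicit threshold for the monitoring cost. Above it, every steady state tends to non-adoption. Below it, there is a steady state with almost universal adoption, whose limiting rates of unsafe development and of monitoring are both exponentially small in $\gamma$.

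Our main theorem concerns the full dynamics below the threshold. It applies to initial states in which defection is not too common and almost all agents hold sufficiently favourable estimates of monitoring and of safe development. From these states, adoption stays almost universal forever. After a transient, unsafe development exceeds its steady-state rate by a fixed margin in only a vanishing fraction of episodes. Large finite populations behave in the same way for a time exponential in their size. None of this requires a penalty.

**Keywords:** AI governance, trust, inspection games, reinforcement learning, hot stove effect, large deviations

## 1. Introduction

A basic question in AI governance is how much safety users can secure when regulators cannot deter misconduct. One way to formalise it is to treat trust as a decision to monitor less [1]. Bashir et al. [2] apply this idea to a repeated game between users and AI creators. Under their replicator dynamics, unmonitored adoption of safe systems is stable only if the sanction for unsafe development exceeds the cost of safety. Yet in their Q-learning simulations, creators keep cooperating under much weaker sanctions, provided that monitoring is cheap. This leaves open whether learning from experience can sustain a level of safety that equilibrium reasoning rules out.

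The obstacle is familiar from inspection games [3]. Compliance needs monitors, and monitoring is worthwhile only if violations are common. Any dynamics that responds accurately to average payoffs inherits this constraint. The usual links between Q-learning [4] and evolutionary dynamics do work with average payoffs, both in the selection–mutation model [5] and in mean-field models of large populations [6].

A learner with a constant learning rate, however, also responds to runs of bad luck. After such a run she abandons an action, and so stops correcting her estimate of it. This is the *hot stove effect* [7]. For a single agent, Denrell [8] computed its strength under logit choice. Sarin and Vahid [9] showed that greedy learning without exploration leads to maximin choices, and Haupt and Narayanan [10] proved risk aversion for epsilon-greedy learning with sample averages. In these results the risks are given. In a game, they are produced by other learners who are subject to the same effect.

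Q-learners are also known to sustain non-equilibrium behaviour through correlated estimates [11], and to learn cooperation through memory in self-play [12]. Those mechanisms need a fixed partner, whereas the agents studied here are anonymous and randomly rematched. Risk-sensitive equilibria have been obtained from axioms [13] or from assumed preferences [14]. Here the risk attitude comes from the learning rule.

We make three contributions, all for small learning rates and exponentially rare exploration.

1. In every finite two-population game, limits of steady states are equilibria for an explicit risk measure (Theorem 3.1).
2. In the user–creator game with weak sanctions, harmful unsafe AI and deterrent monitoring, we find the sharp monitoring-cost threshold for steady-state adoption. Below it, we construct a steady state and compute its limiting rates of defection and monitoring (Theorem 3.2).
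3. Below the threshold, we prove that adoption and low defection persist under the full dynamics, from an explicit set of initial states (Theorems 3.3 and 4.1).

The third is the main result. It controls the entire distribution of estimates in both populations over an unbounded time horizon, without assuming stationarity or replacing payoffs by their means.

## 2. Models and Methods

### 2.1 The user–creator game under weak sanctions

We use the game of [2]. A creator develops a safe system (C) or an unsafe one (D). A user always adopts without monitoring (AllA), never adopts (AllN), or follows one of three *monitoring strategies*. TFT monitors in every round, TUA monitors less after a clean record, and DtG monitors less after repeated defection. One *episode* is an interaction of $r\ge2$ rounds, with the payoffs in Table 1.

**Table 1. Payoffs per episode.**

| User strategy $a$ | User against C, $H_a$ | User against D, $L_a$ | Creator playing C | Creator playing D |
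|---|---|---|---|---|
| AllA | $b_u$ | $\mu b_u$ | $P_C$ | $P_D$ |
| AllN | $0$ | $0$ | $-c$ | $0$ |
| TFT | $b_u-\epsilon$ | $\mu b_u/r-\epsilon$ | $P_C$ | $P_M$ |
| TUA | $b_u-\kappa_T\epsilon$ | $\mu b_u/r-\epsilon$ | $P_C$ | $P_M$ |
| DtG | $b_u-\epsilon$ | $\mu b_u/r-\kappa_D\epsilon$ | $P_C$ | $P_M$ |

Here $b_u>0$ is the benefit of a safe system and $\epsilon>0$ is the monitoring cost. The numbers $\kappa_T,\kappa_D\in(0,1]$ are the shares of rounds monitored by a trusting TUA user and by a distrusting DtG user. With revenue $b_c$, safety cost $c$ and sanction $v$, the creator's payoffs are
$$P_C=b_c-c,\qquad P_D=b_c-v,\qquad P_M=P_D/r .$$
Whenever we discuss this game we assume
$$\mu<0,\qquad 0\le v<c,\qquad 0<P_M<P_C. \tag{1}$$
Thus unsafe systems harm users, sanctions do not deter, and monitoring does.

Let $x,m,y$ be the frequencies of AllA, of monitoring strategies and of AllN, and let $d$ be the frequency of D. Put $u_a(z)=(1-z)H_a+zL_a$. Write $u_A$ for $u_{\rm AllA}$, and $U$ for the maximum of $u_a$ over the monitoring strategies.

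AllA breaks even at $d_A=1/(1+|\mu|)$. Substitution shows that $U(d_A)$ has the sign of $\epsilon^*-\epsilon$, where
$$\epsilon^*=\frac{|\mu|\,b_u\,(1-1/r)}{\min\{1+|\mu|\kappa_T,\ |\mu|+\kappa_D\}}. \tag{2}$$
The function $U-u_A$ is convex and negative at $0$. If $\epsilon<\epsilon^*$, it therefore changes sign exactly once on $[0,1]$, at some $d^*\in(0,d_A)$. We also put
$$m^*=\frac{P_D-P_C}{P_D-P_M}\in(0,1).$$
For the parameters of the Q-learning simulations in [2], $\epsilon^*=16/15$, and $\epsilon=1$ gives $d^*\approx0.80$.

The following is the standard inspection-game bound, written for this model.

**Proposition 2.1.** *Let $\epsilon<\epsilon^*$. There is a Nash equilibrium with $(d,m,y)=(d^*,m^*,0)$, and every Nash equilibrium has $d\ge d^*$. In every coarse correlated equilibrium, D has probability at least*
$$\frac{m^*\kappa_T\epsilon}{m^*\kappa_T\epsilon+|\mu|b_u}>0. \tag{3}$$
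*Hence (3) also bounds long-run average defection under no-regret learning, and under replicator dynamics from an interior state.*

### 2.2 Learning dynamics: finite and infinite population perspectives

We use the learning rule of [2]. Each agent holds an estimate $Q(a)$ for each strategy. With probability $\eta$ she *explores*, choosing a strategy uniformly at random. Otherwise she plays *greedily*, choosing uniformly among the strategies with the largest estimate. After playing $a$ and receiving $\rho$, she changes only that estimate:
$$Q(a)\leftarrow Q(a)+\alpha\,(\rho-Q(a)).$$

All payoffs and initial estimates lie in a fixed interval $[-B,B]$. In the user–creator game we also take $Q({\rm AllN})\le0$ and $Q({\rm C})<P_C$ initially. Updating preserves these conditions.

In *finite populations*, $N$ users and $N$ creators are matched uniformly at random in every episode. In *infinite populations*, the state is a pair of distributions of estimate vectors. These determine the frequencies $x_t,m_t,y_t,d_t$, and each agent's opponent in episode $t$ is drawn independently from those frequencies. A *steady state* is a state that one episode leaves unchanged. The same definitions apply to any finite two-player game.

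Throughout, $\eta=\eta(\alpha)$ and
$$\alpha\to0,\qquad \alpha\log(1/\eta)\to\gamma\in(0,\infty). \tag{4}$$
A large fluctuation of an estimate takes a time exponential in $1/\alpha$ to appear. So (4) is the scale on which such fluctuations compete with exploration.

### 2.3 Cautious values and perceived frequencies

For a payoff $\rho$ with a finitely supported law $\nu$, define the *cautious value*
$$V(\nu)=\sup_{\theta>0}\,-\frac{\gamma+\Psi(\theta)}{\theta},\qquad \Psi(\theta)=\int_0^\theta\log \mathbb E_\nu\!\left[e^{-s\rho}\right]\frac{ds}{s}.$$
Informally, it is the lowest level reached by the estimate of a strategy that is played continually between two explorations. It resembles the entropic value-at-risk [15], with an extra integral that accounts for fading memory.

Suppose a strategy pays $L$ with probability $p$, and $H>L$ otherwise. We call the payoff $L$ a *hit*. A change of variables gives
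$$V=(1-w(p))H+w(p)L,\qquad w(p)=\inf_{\theta>0}\frac1\theta\left(\gamma+\int_0^\theta\log(1-p+pe^s)\frac{ds}{s}\right). \tag{5}$$
We call $w(p)$ the *perceived frequency* of hits.

**Lemma 2.2.** *The function $w$ is a continuous, concave, strictly increasing bijection of $[0,1]$. For $0<p<1$,*
$$w(p)>p,\qquad 1-e^{-\gamma/\log(1/p)}\le w(p)\le p+\tfrac12\sqrt\gamma .$$

Proposition 2.1 and Lemma 2.2 are proved in Appendix A.

## 3. Infinite population analysis

### 3.1 Steady states

**Theorem 3.1.** *In any finite two-player game, take a sequence of steady states under (4) whose strategy frequencies converge. Then every strategy with positive limiting frequency maximises the cautious value against the limiting frequencies of the other population.*

In the user–creator game, users therefore act as if the defection rate were $w(d)$. For $\epsilon<\epsilon^*$, define
$$d_\gamma=w^{-1}(d^*),\qquad m_\gamma=w^{-1}(m^*).$$

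**Theorem 3.2.** *Assume (1) and (4).*

*(a) If $\epsilon<\epsilon^*$, there are steady states with $(d,m,y)\to(d_\gamma,m_\gamma,0)$.*

*(b) If $\epsilon>\epsilon^*$, every sequence of steady states has $d\to1$ and $y\to1$.*

The proofs are in Appendix B. In part (a), the Nash frequencies reappear as perceived frequencies, while the actual frequencies are strictly smaller. By Lemma 2.2, $(d_\gamma,m_\gamma)\to(d^*,m^*)$ as $\gamma\to0$, and
$$d_\gamma\le\exp\left(-\frac{\gamma}{\log\frac1{1-d^*}}\right),\qquad m_\gamma\le\exp\left(-\frac{\gamma}{\log\frac1{1-m^*}}\right). \tag{6}$$

### 3.2 Persistence of safe adoption

The existence of a steady state does not show that the populations remain safe. There is a feedback that could destroy it. Defection drives users to quit, and users who quit make safe development unprofitable, which produces more defection. We show that this feedback stays under control for every $\epsilon<\epsilon^*$.

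Fix a monitoring strategy $M$ and a number $z_0\in(d_A,1)$ with $u_M(z_0)>0$. Such a pair exists exactly when $\epsilon<\epsilon^*$. Fix also a margin $h>0$, as small as desired. Call a state *admissible* if:

- the frequency of D is at most $z_0$;
- all but a fraction $\alpha^6$ of users have $Q(M)>h$;
- all but a fraction $\alpha^6$ of creators have $Q({\rm C})>P_M+h$.

So users believe that monitored adoption is better than quitting, and creators believe that safety is better than being caught. Nobody needs to be monitoring initially. For the parameters of [2] used above, five sixths of the creators may start out defecting.

**Theorem 3.3.** *Assume (1), (4) and $\epsilon<\epsilon^*$, and let $\delta>0$. There are $K,\zeta>0$ such that the following hold for all sufficiently small $\alpha$ and every admissible initial state.*

*(a) $y_t\le2\alpha^5$ for all $t\ge0$.*

*(b) After episode $K/(\alpha^2\eta)$, we always have $d_t\le d^*+\delta$.*

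*(c) Among any $\lfloor1/\eta\rfloor$ consecutive episodes after that time, the fraction with $d_t>d_\gamma+\delta$ is at most $e^{-\zeta/\alpha}$.*

*The steady states of Theorem 3.2(a) are admissible for small $\alpha$, so $d_\gamma$ cannot be replaced by a smaller number.*

The proof, in Appendix C, closes a loop of three estimates. While users keep adopting, defection rises only slowly, and it can last only if some users adopt without monitoring. Runs of bad experiences then use up a bounded quantity that only exploration replenishes, so such runs must be rare. Their rarity keeps the estimate of monitoring positive, so users keep adopting.

Combining the theorems with (6) gives the following.

**Corollary 3.4.** *Assume (1), (4) and $\epsilon<\epsilon^*$, and let $\delta>0$. Take $\gamma$ sufficiently large, and then $\alpha$ sufficiently small. From every admissible state, the lower limit of the time-averaged share of matches in which a safe system is adopted is at least $1-\delta$. There is also a steady state in which (AllA, C) is played in at least a fraction $1-\delta$ of matches.*

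This holds even when $v=0$. For $\delta$ below the bound (3), no coarse correlated equilibrium achieves it.

## 4. Finite population analysis

Call a finite configuration admissible if its pair of empirical distributions is admissible.

**Theorem 4.1.** *Assume (1), (4) and $\epsilon<\epsilon^*$, and let $\delta>0$. For each sufficiently small $\alpha$ there are an integer $T_1$ and a number $\zeta_\alpha>0$ with the following property. For all large $N$ and every admissible initial configuration, with probability at least $1-e^{-\zeta_\alpha N}$, both statements below hold up to episode $e^{\zeta_\alpha N}$.*

*(a) The fraction of users who do not adopt never exceeds $3\alpha^5$.*

*(b) In each block $[jT_1,(j+1)T_1)$, the fraction of defecting creators exceeds $d_\gamma+\delta$ in at most $\delta T_1$ episodes.*

The proof is in Appendix D.

## 5. Conclusions and Implications for AI Governance

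In the regime studied here, safe adoption does not require sanctions above the cost of safety. Rare unsafe systems are enough to keep some users monitoring, and rare monitors are enough to keep most creators safe. Each side gives lasting weight to its worst recent experiences.

The threshold $\epsilon^*$ and the defection rate $d_\gamma$ do not depend on the sanction, as long as (1) holds. The monitoring cost is decisive, even though monitoring may almost never take place. This supports the emphasis in [2] on cheap monitoring. It also shows that an auditing facility can be essential while being seldom used.

The results have limits. We do not prove that trajectories converge or that the steady state is unique. The low monitoring rate and the collapse above $\epsilon^*$ are established for steady states only. Admissibility excludes starting with a fixed positive share of non-adopters, so we explain how adoption persists but not how it first arises. Creators choose only between C and D, as in [2].

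Finally, how small $\alpha$ must be depends on $\gamma$, and how large $N$ must be depends on both. The theorems therefore give no numerical prediction for the simulations of [2]. Those use $N=100$ and $\alpha\ge0.05$, and find that rarer exploration can bring on collapse.

## Appendix A. Additional details for the model

**Proof of Proposition 2.1.** At $d^*$, both AllA and some monitoring strategy are best replies. At $(m,y)=(m^*,0)$, creators are indifferent. This gives the equilibrium. If $d<d^*$, then AllA is the only best reply, and D is the only best reply to AllA, which is a contradiction.

In a coarse correlated equilibrium, let $d$ be the probability of D and let $\pi$ be the probability that C meets a monitor. Switching to D gains at least $P_D-P_C$ in every other match involving C. Hence
$$(1-d-\pi)(P_D-P_C)\le\pi(P_C-P_M),$$
that is, $\pi\ge m^*(1-d)$. Switching to AllA gains at least $\pi\kappa_T\epsilon$ against C and loses at most $d|\mu|b_u$ against D. So $m^*(1-d)\kappa_T\epsilon\le d|\mu|b_u$, which gives (3).

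Limits of time-averaged no-regret play are coarse correlated equilibria. Under replicator dynamics, the cumulative regret for a strategy is the increase in the logarithm of its frequency. From an interior state this is bounded above. ∎

**Proof of Lemma 2.2.** Write $\psi_p(\theta)$ for the integral in (5). As an infimum of continuous, concave, nondecreasing functions of $p$, the function $w$ is upper semicontinuous, concave and nondecreasing. It is therefore continuous on $[0,1]$. Clearly $w(0)=0$ and $w(1)=1$.

For $p<1$,
$$\psi_p(\theta)-\theta=\int_0^\theta\log\big(p+(1-p)e^{-s}\big)\frac{ds}s\to-\infty\quad\text{as }\theta\to\infty .$$
So $w(p)<1$, and concavity makes $w$ strictly increasing.

Hoeffding's lemma gives $\psi_p(\theta)\le p\theta+\theta^2/16$, and optimising over $\theta$ gives the upper bound. For the lower bound, put $\ell=\log(1/p)$. Since $\log(1-p+pe^s)\ge(s-\ell)^+$ for $s\ge0$, every $z\in(0,1)$ satisfies
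$$\theta z-\psi_p(\theta)\le\int_0^{\ell/(1-z)}\big(z-(1-\ell/s)^+\big)\,ds=\ell\log\frac1{1-z}.$$
Taking $z=1-e^{-\gamma/\ell}$ gives $w(p)\ge z$. This exceeds $p$ for small $p$, so concavity gives $w(p)>p$ throughout $(0,1)$. ∎

**Conventions.** From now on, $K$ and $\zeta$ are positive constants that may change from line to line. They do not depend on $\alpha$, on time or on the initial state. Asymptotic statements hold for sufficiently small $\alpha$, uniformly in time and in the initial state.

Put $R=\lceil\alpha^{-2}\rceil$. One update moves an estimate by at most $2B\alpha$. After $R$ plays of a strategy with payoffs $\rho_1,\dots,\rho_R$, its estimate is within $B(1-\alpha)^R=o(1)$ of the *weighted sum*
$$X=\sum_{i=1}^R\alpha(1-\alpha)^{R-i}\rho_i .$$

**Lemma A.1.** *Let the $\rho_i$ be independent with law $\nu_\alpha$, where $\nu_\alpha\to\nu$ on a fixed finite set. If $\lambda<V(\nu)$, then $\mathbb P(X\le\lambda)\le\eta e^{-\zeta/\alpha}$. If $\lambda>V(\nu)$, then $\mathbb P(X\le\lambda)\ge\eta e^{\zeta/\alpha}$.*

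*Proof.* Put $s_i=(1-\alpha)^i$. For every real $\theta$, convergence of Riemann sums gives
$$\alpha\log\mathbb E e^{-\theta X/\alpha}=\sum_{i=0}^{R-1}(s_i-s_{i+1})\frac{\log\mathbb E_{\nu_\alpha}e^{-\theta s_i\rho}}{s_i}\to\Psi(\theta).$$
If $\lambda<V$, some $\theta>0$ has $\theta\lambda+\Psi(\theta)<-\gamma$. Markov's inequality and (4) give the first claim.

The limit $\Psi$ is finite and differentiable on $\mathbb R$. The Gärtner–Ellis theorem [16, Theorem 2.3.6] therefore gives, for every open set $G$,
$$\liminf\alpha\log\mathbb P(X\in G)\ge-\inf_G I,\qquad I(\lambda)=\sup_{\theta\in\mathbb R}\big(-\theta\lambda-\Psi(\theta)\big).$$
Let $\bar\rho$ be the mean of $\nu$. Jensen's inequality gives $\Psi(\theta)\ge-\theta\bar\rho$, so $I(\bar\rho)=0$ and $V\le\bar\rho$. Moreover $I(V)\le\gamma$: use the definition of $V$ for $\theta>0$, and Jensen's bound for $\theta\le0$. If $\lambda>V$, convexity of $I$ now yields $\lambda'<\lambda$ with $I(\lambda')<\gamma$. Take $G=(-\infty,\lambda)$. ∎

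Let $F_z(p)$ be the probability that the weighted sum of $R$ independent Bernoulli($p$) variables is at least $z$. It is nondecreasing in $p$. For fixed $p$ and $z$, Lemma A.1 applied to the negatives of these variables gives
$$F_z(p)\le\eta e^{-\zeta/\alpha}\ \text{ if }w(p)<z,\qquad F_z(p)\ge\eta e^{\zeta/\alpha}\ \text{ if }w(p)>z. \tag{A1}$$
By Chebyshev's inequality, $F_z(p)\to1$ if $p>z$.

## Appendix B. Additional details for the steady-state analysis

**Proof of Theorem 3.1.** The argument concerns one agent whose estimates are stationary and whose opponents are drawn independently from a fixed law. The successive payoffs of each strategy are then independent and identically distributed.

Suppose the limiting cautious values of two strategies satisfy $V(a)<\lambda<\lambda'<V(a')$. Put $S=\lceil R^2/\eta\rceil$ and $T=\lceil\alpha/\eta\rceil$. Each of the following events has probability $1-o(1)$.

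1. Strategy $a'$ is played at least $R$ times before episode $S$, and there is no exploration in $[S,S+T)$. This follows by counting explorations.
2. Among the first $S+T$ payoffs of $a'$, every $R$ successive ones have weighted sum above $\lambda'$. This follows from Lemma A.1 and a union bound.
3. Among the first $\lfloor\alpha T\rfloor$ payoffs of $a$ from episode $S$ onwards, some $R$ successive ones have weighted sum at most $\lambda$. Indeed, there are of order $\alpha^4/\eta$ disjoint blocks, and each succeeds independently with probability at least $\eta e^{\zeta/\alpha}$.

On these events, $Q_t(a')\ge\lambda'-o(1)$ throughout $[S,S+T)$. Within $\alpha T$ plays of $a$ in that interval, its estimate falls to at most $\lambda+o(1)$, and it is not played again there. By stationarity, the frequency of $a$ is at most $\alpha+o(1)$. ∎

The next lemma needs some care because greedy choice is discontinuous.

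**Lemma B.1.** *Fix $\alpha,\eta\in(0,1)$ and $\bar p\in(0,1]$. Modify the user–creator dynamics so that users meet D with probability $\min(d,\bar p)$. The modified dynamics has a steady state.*

*Proof.* We first allow arbitrary tie-breaking. For an opponent law $\sigma$, consider probability measures on the compact set
$$\{(Q,a): a\in\arg\max Q\}.$$
Let $\Omega(\sigma)$ contain those whose $Q$-marginal is preserved by one episode against $\sigma$ in which the agent plays $a$ unless she explores.

Tested against continuous functions, this constraint is linear in the measure and jointly continuous in the measure and $\sigma$. So $\Omega$ has convex values and a closed graph. Its values are nonempty, since they contain the weak limit points of the time-averaged laws of any trajectory. Passing to strategy frequencies and applying Kakutani's theorem gives a steady state for some randomised tie-breaking rule.

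It remains to show that ties for the maximum have probability zero. Every strategy is played infinitely often, so each stationary estimate lies in the convex hull of its payoffs. In particular $Q({\rm AllN})=0$. A user's tie for the maximum thus involves a strategy $a$ with $H_a\ge0>L_a$. A creator's tie involves $a={\rm C}$. In either case, exploration ensures that $a$ has two payoffs, each with probability at most some $\beta<1$.

Generate the successive payoffs of different strategies from independent sequences. Choose $j$ with $(1-\alpha)^j\le\frac12$. Fix $a'\ne a$ and play counts $n\ge k$ and $n'$. Condition on the initial estimates and on all payoffs except those of $a$ numbered $n,n-j,n-2j,\dots$. Their weights fall by a factor of at least two each time, so different values of them give different estimates. Hence the estimate of $a$ after $n$ plays equals that of $a'$ after $n'$ plays with probability at most $\beta^{\lfloor k/j\rfloor}$.

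The probability of this tie at episode $k^2$ is therefore at most
$$(k^2+1)^2\beta^{\lfloor k/j\rfloor}+\mathbb P(a\text{ is played fewer than }k\text{ times in }k^2\text{ episodes}).$$
This tends to zero as $k\to\infty$, so the stationary probability is zero. ∎

These steady states satisfy the conventions of Section 2.2. Indeed, a creator leaves the value $Q({\rm C})=P_C$ almost surely and never returns to it.

**Proof of Theorem 3.2.** By (5), maximising the cautious value means, for a user, best responding to $w(d)$. A monitoring strategy with $H_a\le L_a$ is no exception, because it is worse than AllN under both criteria.

(a) Choose $\bar p$ with $d^*<w(\bar p)<d_A$, and take the steady states of Lemma B.1. Consider any limit of their frequencies and put $p=\min(d,\bar p)$. The proof of Theorem 3.1 applies, with users facing $p$.

Since $u_A(w(p))>0$, we have $y=0$. The creators' cautious values are then
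$$V({\rm C})=P_C,\qquad V({\rm D})=P_D-w(m)(P_D-P_M).$$
If $p>d_\gamma$, AllA is not optimal, so $m=1$ and then $d=0$, a contradiction. If $p<d_\gamma$, no monitoring strategy is optimal, so $m=0$ and then $d=1$. This gives $p=\bar p>d_\gamma$, again a contradiction.

Thus $d=p=d_\gamma<\bar p$ in every limit, and the modification is inactive for small $\alpha$. Both C and D are used, so $V({\rm C})=V({\rm D})$, which means $w(m)=m^*$.

(b) Now $U(d_A)<0$. By convexity, $U<u_A$ on $[0,d_A]$ and $U<0$ on $[d_A,1]$. So $m=0$ in every limit. Then
$$V({\rm D})=(1-w(y))P_D>(1-w(y))P_C-w(y)c=V({\rm C}).$$
Hence $d=1$, and AllN is the only optimal user strategy. ∎

## Appendix C. Additional details for the persistence analysis

For a sequence of hit probabilities $(p_t)$, let $\bar p_t$ be its maximum over the episodes in $(t-R,t]$. Call the sequence *$z$-calm on $[s,T]$* if $p_t\le z$ there and
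$$\sum_{t\in J}F_z(\bar p_t)\le K\alpha^{-3} \tag{C1}$$
for every interval $J\subset[s,T]$ of at most $1/\eta$ episodes. By (A1), a sequence bounded by a constant $p$ with $w(p)<z$ is $z$-calm. Put $T_0=\lceil R/\eta\rceil$.

The first lemma shows that calmness protects an estimate, although the agent may interrupt and resume the strategy at times that depend on her past. It uses exponential drift bounds in the manner of Hajek [17].

**Lemma C.1.** *Suppose strategy $a$ pays $L$ with probability $p_t$ in episode $t$, and $H>L$ otherwise. Fix $z\in(0,1)$ and $\lambda<\lambda_1<(1-z)H+zL$. If $(p_t)$ is $z$-calm on $[s,T]$, then for $s\le t\le T+1$,*
$$\mathbb P(Q_t(a)\le\lambda)\le e^{-\zeta/\alpha}+\mathbb P(Q_s(a)\le\lambda_1)\,\mathbf 1\{t<s+T_0\}.$$

*Proof.* Write $q_t=Q_t(a)$ and $u(z)=(1-z)H+zL$. Episodes after $T$ do not affect the claim, so set $p_t=0$ there. Fix $\lambda_2\in(\lambda_1,u(z))$. The mean payoff is at least $u(z)$, so a small constant $\theta>0$ satisfies
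$$\mathbb E e^{-\theta(\rho-q)}\le1-\zeta\qquad\text{for }-B\le q\le\lambda_2. \tag{C2}$$
A play of $a$ multiplies $e^{-\theta q/\alpha}$ by $e^{-\theta(\rho-q)}$.

*Step 1: crossings are often repaired.* Call episode $t$ a *crossing* if $q_t>\lambda_1\ge q_{t+1}$. Put $\lambda'=\lambda_1+2B\alpha$. Choose a constant $k$ such that $k$ plays without a hit lift an estimate from $\lambda_1-2B\alpha$ to above $\lambda'+\alpha$. Call a crossing *repaired* if the next $k$ plays of $a$ contain no hit and the estimate stays above $\lambda'$ for $R$ further plays.

After the $k$ plays, $Y=e^{\theta(\lambda'-q)/\alpha}$ is at most $e^{-\theta}$. Each further play increases its conditional expectation by at most $e^{-\zeta/\alpha}$. For $q\le\lambda_2$ this follows from (C2), and for $q>\lambda_2$ the next value of $Y$ is itself that small. By optional stopping, $Y$ reaches $1$ within $R$ plays with probability at most $e^{-\theta}+o(1)$. So each crossing is repaired with conditional probability at least
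$$(1-z)^k(1-e^{-\theta}-o(1))\ge\zeta .$$

*Step 2: there are few crossings.* Let $Z_t$ be the weighted sum of the hit indicators of episodes $t-R+1,\dots,t$. These are defined by the opponents' strategies, whether or not $a$ is played, and are zero before episode $0$. Then $\mathbb P(Z_t\ge z)\le F_z(\bar p_t)$.

Let $t<t'$ be consecutive crossings, with the first repaired. We claim that $[t,t']$ contains an exploration or an episode with $Z\ge z$.

Suppose it contains no exploration. At episode $t$, strategy $a$ is greedy and $q_t\le\lambda'$, so all estimates are at most $\lambda'$. Greedy play changes only a largest estimate. Hence at most one estimate exceeds $\lambda'$ at any time in $[t,t']$, and $a$ is played whenever its estimate exceeds $\lambda'$.

Let $t''\le t'$ be the first episode after the repair with $q_{t''+1}\le\lambda'$. The $R$ plays ending at $t''$ all start above $\lambda'$, so they occur in consecutive episodes. Therefore $u(Z_{t''})\le\lambda'+o(1)<u(z)$, which proves the claim.

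Each episode belongs to at most two of the intervals $[t,t']$. For $J$ as in (C1), the expected number of repaired crossings in $J$ is thus at most $1+2(1+K\alpha^{-3})$. By Step 1, the expected number of all crossings in $J$ is at most $K\alpha^{-3}$.

*Step 3: deep falls are unlikely.* Put $W_t=e^{\theta(\lambda_1-q_t)/\alpha}\mathbf 1\{q_t\le\lambda_1\}$, and let $\mathcal F_t$ be the history before episode $t$. Strategy $a$ is always played with probability at least $\eta/5$, so (C2) gives
$$\mathbb E[W_{t+1}\mid\mathcal F_t]\le(1-\zeta\eta)W_t+e^{2B\theta}\,\mathbb P(t\text{ is a crossing}\mid\mathcal F_t).$$
Iterate this, applying Step 2 to successive intervals of $\lfloor1/\eta\rfloor$ episodes. For every event $E\in\mathcal F_s$,
$$\mathbb E[W_t\mathbf 1_E]\le(1-\zeta\eta)^{t-s}\,\mathbb E[W_s\mathbf 1_E]+K\alpha^{-3}.$$
The first term vanishes for $E=\{q_s>\lambda_1\}$. If $t\ge s+T_0$, it is at most $e^{-\zeta R+K/\alpha}\le1$ for every $E$. Finally, $q_t\le\lambda$ implies $W_t\ge e^{\theta(\lambda_1-\lambda)/\alpha}$, and Markov's inequality completes the proof. ∎

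Reducing $h$ enlarges the set of admissible states. We therefore assume, here and in Appendix D, that
$$2h<\min\{u_M(z_0),\,P_C-P_M\}.$$
This is also the sense in which $h$ is small in the last sentence of Theorem 3.3.

**Lemma C.2.** *Suppose the initial state is admissible and $y_t\le2\alpha^5$ on $[0,T]$.*

*(a) $d_{t+1}\le d_t+3\alpha^5$ for $t\le T$.*

*(b) Fix $\underline p>0$. If $d_t\ge\underline p$ in $R$ consecutive episodes of $[0,T]$, then one of them has $x_t\ge h/(4P_D)$.*

*Proof.* (a) Suppose a creator plays C greedily and meets an adopter. Since $Q({\rm C})<P_C$, that estimate strictly increases, so she plays C again unless she explores. Hence $d_{t+1}\le d_t+y_t+2\eta$.

(b) The hits of C are meetings with AllN. The sequence $(y_t)$ is $z$-calm for every fixed $z\in(0,1)$. Taking $z$ small, Lemma C.1 gives $\mathbb P(Q_t({\rm C})\le P_M+h/2)=o(1)$ on $[0,T]$.

A creator who plays D greedily has $Q({\rm D})\ge Q({\rm C})$, and her mean payoff is at most $x_tP_D+P_M$. Consequently
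$$\mathbb E[Q_{t+1}({\rm D})-Q_t({\rm D})]\le\alpha\big(d_t(x_tP_D-h/2)+o(1)\big).$$
If (b) failed, $\mathbb EQ({\rm D})$ would fall by at least $\alpha R(\underline ph/4-o(1))$. This tends to infinity, but estimates are bounded. ∎

The next lemma is the central step. It rests on the fact that greedy play cannot raise any estimate other than the leading one, which also underlies [9].

**Lemma C.3.** *Assume the hypotheses of Lemma C.2. Suppose that some monitoring strategy $M'$ and some constant $\lambda>0$ satisfy*
$$\mathbb P(Q_t(M')\le\lambda)\le\alpha^5\quad\text{on }[s,T].$$
*Fix $z\in(0,1)$ with $u_A(z)<\lambda$. Then $(d_t)$ satisfies (C1) on $[s,T]$, and $d_t\le z$ for $s+\lceil\alpha^{-4}\rceil\le t\le T$.*

*Proof.* *Step 1: a potential.* Let $\Phi$ be the sum of a user's estimates minus the largest one. Under greedy play, the second largest estimate cannot increase, and neither can any lower order statistic. An exploration raises $\Phi$ by at most $2B\alpha$. Since $\Phi$ is bounded, the expected decreases $\Delta_t=\mathbb E(\Phi_t-\Phi_{t+1})^+$ satisfy
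$$\sum_{t\in J}\Delta_t\le K\qquad\text{for intervals with }|J|\le2/\eta. \tag{C3}$$

Say that a user has a *close call* if her two largest estimates exceed $\lambda$ and differ by at most $2B\alpha$. Put $k=\lceil4(B+1)/\lambda\rceil$. Suppose a close call is followed by $k$ greedy plays against D, and let $f$ be the resulting decrease of $\Phi$.

The largest estimate stays above $\lambda/2$ during these plays, so AllN is not chosen and all the payoffs are negative. The sum of the estimates therefore falls by at least $k\alpha\lambda/2$. The second largest estimate falls by at most $f$, so the largest falls by at most $f+2B\alpha$. Hence $f\ge k\alpha\lambda/2-f-2B\alpha$, which gives
$$f\ge\alpha. \tag{C4}$$

*Step 2: runs of defection force close calls.* Choose $\underline p>0$ with $w(2\underline p)<z$. Consider $t\in[s+4R,T]$ with $p:=\bar d_t>2\underline p$. By Lemma C.2(a), the defection rate throughout $[t-4R,t-R]$ is at least
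$$p':=p-12R\alpha^5\ge\underline p .$$
By Lemma C.2(b), some $\tau\in[t-4R,t-3R)$ has $x_\tau\ge h/(4P_D)$. So with probability at least $h/(4P_D)-\eta-\alpha^5\ge\zeta$, AllA has a largest estimate at $\tau$ and $Q_\tau(M')>\lambda$.

Independently of that event, with probability at least $(1-\eta)^RF_z(p')$, the user does not explore in $[\tau,\tau+R)$ and the weighted sum of her meetings with D there is at least $z$.

If both events occur, there is a close call in $[\tau,\tau+R)$. Otherwise AllA would lead by more than $2B\alpha$ before each of these episodes. It would be played in all of them and would end above $Q_\tau(M')>\lambda$. But its final estimate would be at most $u_A(z)+o(1)<\lambda$.

The first close call from $\tau$ onwards is a stopping time. Given that it occurs before $\tau+R$, the next $k$ plays are greedy and against D with probability at least $((1-\eta)\underline p)^k$. By (C4),
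$$\sum_{t'=t-4R}^{t-1}\Delta_{t'}\ge\zeta\alpha F_z(p'). \tag{C5}$$

*Step 3: summation.* Bernoulli($p'$) variables can be obtained from Bernoulli($p$) variables by keeping each success with probability $p'/p$. Since $R^2\alpha^5\to0$,
$$F_z(p')\ge(p'/p)^RF_z(p)\ge\tfrac12F_z(\bar d_t).$$
Sum (C5) over those $t\in J$ covered by Step 2. Each $\Delta_{t'}$ is counted at most $4R$ times. By (C3), these episodes contribute at most $KR/\alpha\le K\alpha^{-3}$ to the sum in (C1). Episodes with $\bar d_t\le2\underline p$ contribute at most $\eta$ each, by (A1). Episodes before $s+4R$ contribute at most $4R$ in total. This proves (C1).

Finally, choose $z'\in(0,z)$ with $u_A(z')<\lambda$. Suppose $d_t>z$ for some $t\in[s+\lceil\alpha^{-4}\rceil,T]$. By Lemma C.2(a), the defection rate exceeds $(z+z')/2$ in the preceding $\lceil\alpha^{-4}\rceil$ episodes. Each of them contributes at least $\frac12$ to the sum in (C1) for $z'$, which contradicts the bound just proved. ∎

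**Proof of Theorem 3.3.**

*Step 1: users keep adopting.* Choose $z_1\in(z_0,1)$ with $u_M(z_1)>2h$. We prove by induction that
$$\mathbb P(Q_t(M)\le h/2)\le\alpha^5\qquad\text{for all }t. \tag{C6}$$
This holds at $t=0$. Suppose it holds on $[0,T]$. Since $Q({\rm AllN})\le0$, we have $y_t\le\alpha^5+\eta\le2\alpha^5$ there.

As $u_A(z_1)<0$, Lemma C.3 applies with $s=0$, $\lambda=h/2$ and $z=z_1$. For $t<\lceil\alpha^{-4}\rceil$, Lemma C.2(a) gives $d_t\le z_0+3\alpha<z_1$. So $(d_t)$ is $z_1$-calm on $[0,T]$, with a constant independent of $T$. Lemma C.1 with $\lambda_1=h$ now gives
$$\mathbb P(Q_{T+1}(M)\le h/2)\le e^{-\zeta/\alpha}+\alpha^6\le\alpha^5.$$
This proves (C6) and part (a).

*Step 2: raising the protected level.* Call a constant $\lambda>0$ *secured* if there are a monitoring strategy $M'$ and a constant $K$ such that
$$\mathbb P(Q_t(M')\le\lambda)\le\alpha^5\qquad\text{for all }t\ge KT_0 .$$
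By (C6), $h/2$ is secured.

Put $\lambda^*=u_A(d^*)>0$, and suppose $\lambda\in(0,\lambda^*)$ is secured. By Lemma C.3, for every $z\in(u_A^{-1}(\lambda),1)$ the sequence $(d_t)$ is $z$-calm after a constant multiple of $T_0$. By Lemma C.1, every positive level below
$$g(\lambda)=U\big(u_A^{-1}(\lambda)\big)$$
is then secured. The function $g$ is continuous. Also $g(\lambda)>\lambda$ on $(0,\lambda^*)$, because $u_A^{-1}(\lambda)>d^*$ there. So the supremum of the secured levels cannot be less than $\lambda^*$.

One more use of Lemma C.3 shows that, for every $z\in(d^*,1)$,
$$(d_t)\text{ is }z\text{-calm on }[KT_0,\infty). \tag{C7}$$
This proves (b).

*Step 3: the defection rate.* We may assume $d_\gamma+\delta<1$. Choose $z$ with $d^*<z<w(d_\gamma+\delta)$. By (A1), every episode with $d_t>d_\gamma+\delta$ contributes at least $\eta e^{\zeta/\alpha}$ to the sum in (C1). By (C7), there are at most $K\alpha^{-3}e^{-\zeta/\alpha}/\eta$ such episodes in each interval. This proves (c), after reducing $\zeta$.

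*Step 4: return to the admissible set.* Apply (C7) with $z=d_A$. Apply Lemma C.1 to $M$ with levels $h<2h$, and to C with levels $P_M+h<P_M+2h$. For $t\ge KT_0$ this gives
$$d_t\le d_A<z_0,\qquad \mathbb P(Q_t(M)\le h)\le e^{-\zeta/\alpha},\qquad \mathbb P(Q_t({\rm C})\le P_M+h)\le e^{-\zeta/\alpha}. \tag{C8}$$

In the steady states of Theorem 3.2(a), we have $w(d)\to d^*<z_0$ and $y\to0$. The constant sequences $(d_t)$ and $(y_t)$ are then calm by (A1). The same two applications of Lemma C.1 show that these states are admissible. ∎

## Appendix D. Additional details for the finite population analysis

**Proof of Theorem 4.1.** Fix a small $\alpha$. Constants in this proof may depend on it.

For either population, let $e_t$ be the empirical distribution of estimates. Let $\bar e_t$ be the infinite-population trajectory with the same initial distributions. We claim that for each fixed $t$ and $\beta>0$, and all large $N$,
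$$\mathbb P\big(|e_t(f)-\bar e_t(f)|>\beta\big)\le e^{-\zeta N}, \tag{D1}$$
uniformly over initial configurations and measurable functions $f$ with $|f|\le1$.

Let $\mathcal K_\sigma$ be one agent's transition kernel against an opponent law $\sigma$. Let $\sigma_t$ and $\bar\sigma_t$ be the average choice probabilities of the other population in the two systems. Given the current configuration, $e_{t+1}(f)$ has mean $e_t(\mathcal K_{\sigma_t}f)$. We have
$$e_{t+1}(f)-\bar e_{t+1}(f)=\big[e_{t+1}(f)-e_t(\mathcal K_{\sigma_t}f)\big]+e_t\big((\mathcal K_{\sigma_t}-\mathcal K_{\bar\sigma_t})f\big)+(e_t-\bar e_t)(\mathcal K_{\bar\sigma_t}f).$$

For the first term, reveal the $2N$ choices and then the $N$ partners, one at a time. Changing one choice or swapping two partners changes $e_{t+1}(f)$ by at most $4/N$. The Azuma–Hoeffding inequality therefore gives an exponential tail bound.

The second term is at most $\|\sigma_t-\bar\sigma_t\|_1$ in absolute value. It is controlled by (D1) at time $t$, applied to the other population's choice probabilities. The third term is also controlled by (D1) at time $t$, because $\mathcal K_{\bar\sigma_t}f$ is a deterministic function bounded by one. Induction proves (D1), with no continuity assumption on $f$. Hoeffding's inequality extends the bound to the realised strategy frequencies.

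Apply Theorem 3.3 with $\delta/2$. Choose $T_1$ so large that (C8) holds at $T_1$ and that $d_t>d_\gamma+\delta/2$ in at most $\delta T_1$ of the first $T_1$ episodes. Choose
$$\beta<\min\{\alpha^6/2,\ \delta/2,\ z_0-d_A\}.$$
By (D1) and (C8), with probability at least $1-e^{-\zeta N}$ both conclusions hold in the first block and the configuration at $T_1$ is again admissible. This bound is uniform over admissible configurations. The Markov property and a union bound over $\lceil e^{\zeta N/3}\rceil$ blocks prove the theorem with $\zeta_\alpha=\zeta/3$. ∎
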